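# From Deep Units to Shallow Units: The Dimension of Tropical Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove that the tropical restricted Boltzmann machine with $n\ge 63$ visible units and any number $m$ of hidden units has dimension $\min\{mn+m+n,\,2^n-1\}$. This establishes a conjecture of Cueto, Morton and Sturmfels for all but finitely many pairs $(n,m)$. For large $n$, the formula was previously known for all $m$ only when $n+1$ is a power of two. The model is a rectifier net with one hidden layer on the Boolean cube. We first solve the problem with units of depth two, which can control individual vertices of the cube. A depth reduction then replaces each deep unit by a single shallow unit without lowering the dimension. The cases $n\le 62$ are not settled here.

## 1. Introduction

Restricted Boltzmann machines (RBMs) have been used in tasks ranging from dimensionality reduction (Hinton & Salakhutdinov, 2006) to the description of quantum states (Carleo & Troyer, 2017). Replacing the sum over hidden states by a maximum gives the tropical RBM, which describes the inference of the most likely hidden state. Its score is an affine function plus a sum of rectifier units on $\{0,1\}^n$. A basic question about its expressive power is whether every parameter contributes a dimension until the space of functions is filled. Cueto et al. (2010) conjectured that it does, and the question is listed as open by Montúfar (2018). The difficulty is that the vertices of the cube are far from general position, while the conjecture allows no loss at all among about $2^n/(n+1)$ units.

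We approach the question through a depth reduction that resembles the deep-to-shallow transformation of An et al. (2017). They pair a unit with a reflected copy in a four-term identity, and remove a layer of $l$ units by taking a maximum over $2^l$ shallower nets. Our reduction concerns the rank of a net instead of its value. A maximum of ranks is attained by one of the shallow nets, so in our setting the removal of a layer costs no extra units.

The contributions of this paper are: **i)** a depth reduction for rectifier units which does not lower the rank; **ii)** a construction of deep units whose parameters account for the vertices of the cube exactly once; and **iii)** a proof of the conjecture for all $n\ge63$ and all $m$.

**Notations.** We write $\sigma(t)=\max(0,t)$, $[t]=\{1,\dots,t\}$ and $Q_n=\{0,1\}^n$. Bold letters denote vectors, $\mathbf e_j$ is a unit vector, $\oplus$ is addition modulo two, $\bar{\mathbf c}$ is the complement of $\mathbf c$, and $\mathrm{dist}$ is the Hamming distance. For a subset $S$ of a cube, $1_S$ is its indicator and $\mathbb R^S$ is the space of functions supported on $S$. The indicator of a vertex $\mathbf a$ is $\delta_{\mathbf a}$. The space of affine functions on the cube is $\mathsf{Aff}$, and $\mathsf{Aff}_S$ consists of those vanishing on $S$.

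**Organization.** Section 2 reviews earlier work. Section 3 states the main theorem and develops the depth reduction. Section 4 builds the deep units, and Section 5 assembles them to prove the theorem. Section 6 compares the result with the bounds from coding theory, and Section 7 concludes.

## 2. Related Work

Following the tropical approach to secant varieties of Draisma (2008), Cueto et al. (2010) expressed the dimension of the tropical RBM as a maximum rank over collections of half-spaces. By choosing Hamming balls of radius one, they obtained the conjectured value when $m$ is below the size of a single-error-correcting code or at least the size of a covering code. These sizes coincide only when a perfect code exists. Montúfar & Rauh (2017) used related star-shaped families to bound the size of universal approximators.

Montúfar & Morton (2017) proved that the ordinary RBM always has the expected dimension, using the theorem of Catalisano et al. (2011) on secant varieties of products of lines. The tropical dimension is only a lower bound for the ordinary one, so their result does not determine it.

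The identity of An et al. (2017) reads
$$\sigma(b+w\sigma(z))+\sigma(b-w\sigma(-z))=\sigma(b)+\sigma(b+wz).$$
It holds for a scalar gate $z$, and our identity (2) has a similar four-term form. Our treatment of two opposite facets of the cube is in the spirit of the Horace method for interpolation (Alexander & Hirschowitz, 1995).

None of these works gives the tropical dimension throughout the interval between the packing and covering numbers, and we know of no later work that does. This paper determines it for $n\ge63$.

## 3. Transformations of Deep Rectifier Units

Consider the model
$$
(\mathsf{TRBM})\qquad f(\mathbf x)=\max_{\mathbf h\in Q_m}\big(\mathbf h^TW\mathbf x+\mathbf b^T\mathbf x+\mathbf c^T\mathbf h\big)=\mathbf b^T\mathbf x+\sum_{j=1}^m\sigma(\mathbf w_j^T\mathbf x+c_j),\tag{1}
$$
where $\mathbf x\in Q_n$ and the $\mathbf w_j^T$ are the rows of $W$. Let $\mathsf{TRBM}(n,m)$ be the set of these functions modulo constants. It is a finite union of polyhedral cones, and its dimension is the largest dimension of these cones.

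**Theorem 1.** *For all $n\ge63$ and $m\ge0$,*
$$\dim\mathsf{TRBM}(n,m)=\min\{mn+m+n,\ 2^n-1\}.$$

The proof is given in Section 5, after the lemmas of this section and the next.

### 3.1. Two Elementary Tools

A *slicing* is a set $T=\{h>0\}$, where $h$ is affine and has no zero on the cube. We write $E(T)=\{1_Tg:g\in\mathsf{Aff}\}$. A Hamming ball $T$ of radius one is a slicing and an affine basis, so it has $E(T)=\mathbb R^T$.

The first lemma is the dimension formula of Cueto et al. (2010). The second removes one gate.

**Lemma 2.** *The dimension of $\mathsf{TRBM}(n,m)$ is the maximum of $\dim\big(\mathsf{Aff}+E(T_1)+\dots+E(T_m)\big)-1$ over all slicings $T_1,\dots,T_m$.*

**Proof.** Add a constant term to (1). The parameters with prescribed slicings form an open cone. On this cone the model is a linear map with range $\mathsf{Aff}+\sum_jE(T_j)$. The closures of these finitely many cones cover the parameter space, and passing to the quotient by constants subtracts one. $\square$

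Suppose that an affine function $h$ vanishes at exactly one vertex $\mathbf a$. Let $g=1-\mathrm{dist}(\cdot,\mathbf a)$, which is affine and satisfies $\sigma(g)=\delta_{\mathbf a}$. For small $\lambda>0$, a shallow unit and its reflected copy satisfy
$$\sigma(h+\lambda g)+\sigma(h-\lambda g)=\sigma(h)+\sigma(h+\lambda\sigma(g)).\tag{2}$$
With $T=\{h>0\}$, the derivative of (2) in $\lambda$ is
$$1_{T\cup\{\mathbf a\}}\,g-1_T\,g=\delta_{\mathbf a}.\tag{3}$$
Identity (3) holds for every set $T$ not containing $\mathbf a$ and every $g$ with $g(\mathbf a)=1$.

**Lemma 3.** *Let $T$ be a set of vertices and $\mathbf a\notin T$. Let $G\subseteq\mathsf{Aff}$ be a subspace containing some $g$ with $g(\mathbf a)=1$, and let $G_0$ consist of the members of $G$ vanishing at $\mathbf a$. For every space $V$ of functions on the cube,*
$$\dim(V+\mathbb R\delta_{\mathbf a}+1_TG_0)\le\max\big\{\dim(V+1_TG),\ \dim(V+1_{T\cup\{\mathbf a\}}G)\big\}.$$

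**Proof.** Both spaces on the right contain $V_0=V+1_TG_0$. This proves the claim if $\delta_{\mathbf a}\in V_0$. Otherwise (3) shows that one of $1_Tg$ and $1_{T\cup\{\mathbf a\}}g$ lies outside $V_0$, so one of the two spaces has dimension at least $\dim V_0+1$. $\square$

### 3.2. Reduction to Depth One

Let $h$ be an affine function whose zero set $A$ in the cube is affinely independent. We call
$$\sigma\Big(h+\sum_{\mathbf a\in A}\lambda_{\mathbf a}\,\sigma\big(1-\mathrm{dist}(\cdot,\mathbf a)\big)\Big),\qquad\lambda_{\mathbf a}>0,$$
a *deep unit*, and the points of $A$ its *pins*. Varying the $\lambda_{\mathbf a}$, and varying $h$ within $\mathsf{Aff}_A$, gives the *space* of the unit,
$$D=\mathbb R^A+1_{\{h>0\}}\mathsf{Aff}_A.$$

**Lemma 4.** *For the space $D$ of any deep unit and any space $V$ of functions on the cube, there is a slicing $T$ with $\dim(V+E(T))\ge\dim(V+D)$.*

**Proof.** Write $A=\{\mathbf a_1,\dots,\mathbf a_l\}$, $A_i=\{\mathbf a_1,\dots,\mathbf a_i\}$ and $T_l=\{h>0\}$. For $i=l,\dots,1$, apply Lemma 3 to the set $T_i$, the point $\mathbf a_i$, the space $G=\mathsf{Aff}_{A_{i-1}}$, and $V+\mathbb R^{A_{i-1}}$ in place of $V$. The required $g$ exists because $A$ is affinely independent. We obtain $T_{i-1}\in\{T_i,\,T_i\cup\{\mathbf a_i\}\}$ with
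$$\dim\big(V+\mathbb R^{A_{i-1}}+1_{T_{i-1}}\mathsf{Aff}_{A_{i-1}}\big)\ge\dim\big(V+\mathbb R^{A_i}+1_{T_i}\mathsf{Aff}_{A_i}\big).$$
Thus $T=T_0$ satisfies the inequality.

Finally, take an affine $g$ equal to $1$ on $A\cap T$ and to $-1$ on $A\setminus T$. For small $\lambda>0$, the function $h+\lambda g$ has no zero on the cube and is positive exactly on $T$. Hence $T$ is a slicing. $\square$

In a sum of spaces containing all functions, we can therefore replace the deep units by slicings one at a time. The next lemma extends a slicing of a facet by a freely chosen pin.

**Lemma 5.** *Let $T$ be a slicing of a facet $Q'$ of the cube, and let $\mathbf q$ be a vertex outside $Q'$. There is a deep unit with the single pin $\mathbf q$ whose space restricts to $E(T)$ on $Q'$.*

**Proof.** Use coordinates $(\mathbf x',u)$ with $Q'=\{u=0\}$ and $\mathbf q=(\mathbf q',1)$. After a small perturbation, the function $h'$ defining $T$ is injective on $Q'$. Then $h=h'(\mathbf x')-u\,h'(\mathbf q')$ vanishes only at $\mathbf q$. Moreover, each affine $g$ on $Q'$ extends to $g(\mathbf x')-u\,g(\mathbf q')$, which vanishes at $\mathbf q$. $\square$

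## 4. Deep Units Based on Hamming Balls

Consider a cube $Q_k\times Q_t$ with points $(\mathbf p,\mathbf y)$. The *fibre* over $\mathbf y$ is $Q_k\times\{\mathbf y\}$. The *ball* with centre $\mathbf c$ over $\m\mathbf y$ consists of the $k+1$ points $(\mathbf p,\mathbf y)$ with $\mathrm{dist}(\mathbf p,\mathbf c)\le1$. It is an affine basis of its fibre.

**Lemma 6.** *Let $B$ be the ball with centre $\mathbf c$ over $\mathbf y_0$, and let $A=\{(\mathbf p_j,\mathbf y_j):j\in[t]\}$. Assume that*

*i) $\mathbf y_0,\mathbf y_1,\dots,\mathbf y_t$ are affinely independent;*

*ii) for each point of $A$, there is a coordinate in which it differs from all other points of $A$.*

*Let $g$ be the affine function on $Q_t$ with $g(\mathbf y_0)=0$ and $g(\mathbf y_j)=\mathrm{dist}(\mathbf p_j,\mathbf c)-\frac32$. Then there is a deep unit with pin set $A$ whose space restricts to $\mathbb R^B$ on the fibre over $\mathbf y_0$, and to zero on every fibre with $g(\mathbf y)\le-2$.*

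We call $B$ the *base* of this unit.

**Proof.** By ii), the set $A$ is affinely independent, and each of its barycentric coordinates is a coordinate of the cube or the complement of one. At a vertex in the affine hull of $A$, these coordinates lie in $\{0,1\}$ and sum to one. So that vertex belongs to $A$.

The function
$$h_0(\mathbf p,\mathbf y)=\tfrac32-\mathrm{dist}(\mathbf p,\mathbf c)+g(\mathbf y)$$
lies in $\mathsf{Aff}_A$. A small generic perturbation $h\in\mathsf{Aff}_A$ therefore has zero set exactly $A$, and has the sign of $h_0$ wherever $h_0\ne0$. It is negative on every fibre with $g\le-2$. On the fibre over $\mathbf y_0$ it is positive on $B$ and negative elsewhere.

By i), any affine function of $\mathbf p$ can be moved into $\mathsf{Aff}_A$ by adding an affine function of $\mathbf y$ that vanishes at $\mathbf y_0$. Hence $\mathsf{Aff}_A$ restricts onto $\mathbb R^B$. $\square$

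We use two special cases.

**Corner units.** Take $\mathbf y_0=\mathbf 0$ and $\mathbf y_j=\mathbf e_j$. Both assumptions hold for arbitrary $\mathbf p_1,\dots,\mathbf p_t$.

**Star units.** Choose a *direction* $i\in[t]$ and a *hub* $\mathbf w\in Q_t$ that differs from $\mathbf y_0$ in coordinate $i$, and possibly in others. The pins are the *anchor* $(\bar{\mathbf c},\mathbf w)$ and the *arms* $(\mathbf p_j,\mathbf w\oplus\mathbf e_j)$ for $j\ne i$, subject to
$$\mathbf p_j\text{ has the same first bit as }\mathbf c,\qquad\mathbf p_j\ne\bar{\mathbf c}\oplus\mathbf e_1.\tag{4}$$

Assumption i) holds because $\mathbf w$ and the $\mathbf w\oplus\mathbf e_j$ form an affine basis of the facet $y_i=w_i$, which misses $\mathbf y_0$. For ii), the first bit of $\mathbf p$ singles out the anchor, and $y_j$ singles out arm $j$. By (4),
$$g(\mathbf w\oplus\mathbf e_j)-g(\mathbf w)=\mathrm{dist}(\mathbf p_j,\mathbf c)-k\le-2.$$
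Starting from $\mathbf y_0$, each flip of a coordinate in which $\mathbf y_0$ agrees with $\mathbf w$ thus lowers $g$ by at least two. Lemma 6 gives the following property.

> **(S)** Let $\Phi$ be the face containing $B$ obtained by fixing only those coordinates of $\mathbf y$ in which $\mathbf y_0$ and $\mathbf w$ differ. The space of the star unit restricts to $\mathbb R^B$ on $\Phi$.

## 5. Proof of Theorem 1

Write $2^n=L(n+1)+\rho$ with $0\le\rho\le n$. We shall find slicings $T_1,\dots,T_{L-1}$ and a set $P$ of $\rho$ vertices, contained in a Hamming ball of radius one, such that
$$\mathbb R^P+\mathsf{Aff}+E(T_1)+\dots+E(T_{L-1})=\mathbb R^{Q_n}.\tag{5}$$

This suffices. The dimensions of the summands add up to at most $2^n$, so the sum is direct and each $E(T_j)$ has dimension $n+1$. Lemma 2 then gives the theorem for $m\le L-1$. Adding the Hamming ball containing $P$ as a further slicing gives it for $m\ge L$.

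If $n+1$ is a power of two, the $L$ balls around the words of a Hamming code partition $Q_n$, and any $L-1$ of them satisfy (5). Otherwise, let $K$ be the power of two with $2K<n+1<4K$, and put
$$k=K-1,\qquad s=n+1-K,\qquad\mu=2^{k-1}/K.$$
Then $K<s<3K$ and $K\ge32$, which implies $\mu\ge K^5$.

Let $C\subset Q_k$ be the Hamming code. It is linear, has minimum distance three and is closed under complements, and its balls partition $Q_k$. It has $\mu$ words with each value of the first bit.

Write the vertices of $Q_n$ as $(\mathbf p,\mathbf y)$, where $\mathbf y=(\mathbf z,v,u)$, $\mathbf z\in Q_{s-2}$ and $v,u\in\{0,1\}$. We call $Q'=\{u=0\}$ the *lower facet* and $\{u=1\}$ the *upper facet*. A *cell* is the half of a fibre with a given first bit $p_1$. It has $K\mu$ points.

### 5.1. Choice of the Bases

Partition $Q'$ into balls, using centres in $C$ when $v=0$ and centres in $C\oplus\mathbf e_2$ when $v=1$. The *class* of a ball is $(\epsilon,\mathbf z)$, where $\epsilon$ is the first bit of its centre. The class of a unit is that of its base. There are $Z=2^{s-1}$ classes, each with $\mu$ balls for each value of $v$, and $2^n=4K\mu Z$.

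The ball with centre $\mathbf c$ over $(\mathbf z,0,0)$ and the ball with centre $\bar{\mathbf c}\oplus\mathbf e_2$ over $(\mathbf z,1,0)$ are called *partners*. The latter contains the point $(\bar{\mathbf c},\mathbf z,1,0)$.

**Exceptional balls.** Select $K$ balls over $\mathbf y=\mathbf 0$, and one ball $R_j$ over $\mathbf y=\mathbf e_j$ for each $j\in[s-1]$. Set aside one of the first $K$ balls, say $B_*$ with centre $\mathbf c_*$. The other $K-1$ are the bases of corner units in the cube $Q'$. Give these units distinct pins in each $R_j$. One point $\mathbf o_j$ of each $R_j$ is left over.

**Vacant balls.** Put
$$\Delta=2\mu Z-L-(s-1),\qquad\nu=\lfloor\Delta/Z\rfloor.$$
Since $L=\lfloor4K\mu Z/(K+s)\rfloor$ and $1\le s-1<Z$, we have
$$\frac{2\mu(s-K)}{s+K}-2<\nu<\frac{2\mu(s-K)}{s+K}.\tag{6}$$
The fraction in (6) lies between $2\mu/(2K+1)$ and $\mu-\mu/(4K)$. Hence
$$100K^2<\nu<\mu-100K^2.\tag{7}$$

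Declare $\Delta$ balls with $v=1$ *vacant*, taking $\nu$ or $\nu+1$ from each class. Choose them so that neither they nor their partners are exceptional. This excludes at most $K+1$ balls per class, so it is possible by (7).

The remaining $L-K$ balls, which are neither exceptional nor vacant, are called *regular*. Each will be the base of a star unit of one of four types.

| Type | Base lies over | Cube of the unit | Hub | Direction |
|---|---|---|---|---|
| I | $(\mathbf z,0,0)$ | $Q_n$ | $(\mathbf z,0,1)$ or $(\mathbf z,1,1)$ | $u$ |
| II | $(\mathbf z,1,0)$ | $Q_n$ | $(\mathbf z,1,1)$ | $u$ |
| III | $(\mathbf z,0,0)$ | $Q_n$ | $(\mathbf z,1,1)$ | $v$ |
| IV | $(\mathbf z,0,0)$ | $Q'$ | $(\mathbf z,1,0)$ | $v$ |

Together with the corner units, this makes $L-1$ units.

### 5.2. Pins in the Lower Facet

We cover the vacant balls exactly once by pins of types III and IV. Let
$$d=\lfloor K\nu/(s-1)\rfloor,$$
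so that $2\le d\le\nu$.

In each class, choose $d$ vacant balls and give their partners type IV. Each class then has $d$ units of type IV. Their anchors are distinct and lie in vacant balls.

Consider the cell with first bit $\epsilon$ over $(\mathbf z,1,0)$. Every ball has $K-1$ points in the cell of its centre and one point in the other cell of its fibre. The cell therefore contains between $K\nu$ and $K\nu+K$ points of vacant balls.

The units of type IV need $(s-1)d$ of these points: $d$ for anchors from class $(1-\epsilon,\mathbf z)$, and $d$ for arms from each of the $s-2$ classes $(\epsilon,\mathbf z\oplus\mathbf e_j)$. The surplus $r(\epsilon,\mathbf z)$ satisfies
$$0\le r(\epsilon,\mathbf z)<K+s.$$
Give type III to $r(\epsilon,\mathbf z)$ further regular balls with $v=0$ in class $(\epsilon,\mathbf z)$. There are enough of them by (7). Each such unit has exactly one pin in $Q'$, namely its arm along the coordinate $u$, and this arm must lie in our cell.

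The number of arms to be placed in the cell now equals the number of its points in vacant balls that are not anchors. By (4), each arm excludes at most one of these points. The arms do not all exclude the same point, because $d\ge2$. Hall's theorem gives a bijection from the arms to these points respecting (4).

### 5.3. Pins in the Upper Facet

All remaining regular balls get type I if $v=0$ and type II if $v=1$.

A class has at most $2\mu-\nu-d$ units of types I–III. At most $\mu-\nu+K+s$ of them have type II or III, for which the hub is prescribed. Since $d\le\nu$, we can choose the hubs of type I so that, in each class, each of the two hubs in the upper facet is used by at most
$$N=\mu-\frac{\nu+d}{2}+K+s$$
units.

A cell of the upper facet receives at most $N$ anchors, and at most $N$ arms from each of the $s-1$ neighbouring hubs. So it must hold at most $sN$ pins. From the definition of $d$, from (6) and from $s<3K$,
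$$s(\nu+d)>(s+K)\nu+\frac{K\nu}{s-1}-s>2\mu(s-K)-2(s+K)+\frac\nu3-s.$$
Using (7), we obtain
$$sN+n<K\mu-\frac\nu6+(s+1)(s+K)+\frac s2+n<K\mu-\frac\nu6+13K^2<K\mu.\tag{8}$$

The anchors in the upper facet are distinct. Indeed, an anchor determines the centre $\mathbf c$ and the vector $\mathbf z$ of its base, and the coset of $C$ containing $\mathbf c$ determines the coordinate $v$ of the base.

Next consider the $n$ points of the upper facet within distance one of $(\bar{\mathbf c}_*\oplus\mathbf e_3,\mathbf 0,0,1)$. None of them is an anchor:

- Anchors over $(\mathbf 0,0,1)$ have $\mathbf p\in C\setminus\{\bar{\mathbf c}_*\}$, whereas $\bar{\mathbf c}_*$ is the only codeword within distance one of $\bar{\mathbf c}_*\oplus\mathbf e_3$.
- In the other fibres, these points have $\mathbf p=\bar{\mathbf c}_*\oplus\mathbf e_3$, which lies in neither $C$ nor $C\oplus\mathbf e_2$.

Let $P$ consist of any $\rho$ of these points.

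Now place the arms in the upper facet one at a time, avoiding $P$, the anchors and the earlier arms. By (8), at least two points of the required cell are unused at every step. Condition (4) excludes only one, so all arms can be placed.

It remains to allot the unused points. Each corner unit and each unit of type IV will receive one *free pin* in the upper facet. Counting its free pin, if any, each of the $L-1$ units has $K+s=n+1$ points in its base and pins. In $Q'$, the bases and pins cover every point exactly once, except for the $n$ points of $B_*\cup\{\mathbf o_1,\dots,\mathbf o_{s-1}\}$. The number of pins in the upper facet, including free pins, is therefore
$$(L-1)(n+1)-(2^{n-1}-n)=2^{n-1}-\rho-1.$$
We choose the free pins to be distinct unused points outside $P$. Then **all but one of the points of the upper facet are pins or belong to $P$**.

### 5.4. Spanning All Functions

We first claim that $\mathsf{Aff}$ and the spaces of the $L-1$ corner and star units, restricted to $Q'$, span $\mathbb R^{Q'}$. Let $\phi\in\mathbb R^{Q'}$ be orthogonal to all these restrictions.

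1. Each space contains the indicators of its pins. So $\phi$ vanishes on the vacant balls and on each $R_j\setminus\{\mathbf o_j\}$.
2. By (S), a unit of type II restricts to $\mathbb R^B$ on $Q'$, where $B$ is its base. So $\phi$ vanishes on the regular balls with $v=1$.
3. The only point with $v=1$ at which $\phi$ may be nonzero is now $\mathbf o_{s-1}$. Orthogonality to the affine function $v$ gives $\phi(\mathbf o_{s-1})=0$.
4. Thus $\phi$ is supported on the face $u=v=0$. By (S), each unit of type I, III or IV restricts to $\mathbb R^B$ on this face. So $\phi$ vanishes on all regular balls.
5. Now $\phi$ is supported on the fibre over $\mathbf 0$ and the points $\mathbf o_1,\dots,\mathbf o_{s-2}$. Orthogonality to $z_j$ gives $\phi(\mathbf o_j)=0$.
6. By Lemma 6, $\phi$ then vanishes on the bases of the corner units. It is supported on the affinely independent set $B_*$ and orthogonal to $\mathsf{Aff}$, so $\phi=0$.

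This proves the claim.

Apply Lemma 4 in the cube $Q'$ to replace the corner units and the units of type IV, one at a time, by slicings of $Q'$. The sum of the restrictions remains $\mathbb R^{Q'}$. By Lemma 5, extend each of these slicings to a deep unit in $Q_n$ whose only pin is its allotted free pin.

We now have spaces $D_1,\dots,D_{L-1}$ of deep units in $Q_n$, and
$$U=\mathbb R^P+\mathsf{Aff}+D_1+\dots+D_{L-1}$$
restricts onto $\mathbb R^{Q'}$. By Section 5.3, $U$ contains $\delta_{\mathbf x}$ for all but one vertex $\mathbf x$ of the upper facet. It also contains the affine function $u$, which is the indicator of that facet. Hence it contains every function supported on the upper facet, and $U=\mathbb R^{Q_n}$.

Finally, apply Lemma 4 in $Q_n$ to $D_1,\dots,D_{L-1}$ in turn. This gives (5) and proves Theorem 1. $\square$

## 6. Comparisons with the Bounds from Coding Theory

Let $\pi(n)$ be the largest number of disjoint Hamming balls of radius one in $Q_n$, and let $\kappa(n)$ be the smallest number covering $Q_n$. Using these balls as slicings gives the expected dimension for $m<\pi(n)$ and for $m\ge\kappa(n)$. For even $n$, the bounds of Johnson (1962) and van Wee (1988) give
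$$\pi(n)\le\frac{2^n}{n+2},\qquad\kappa(n)\ge\frac{2^n}{n}.\tag{9}$$

From (9) and Theorem 1, we draw three conclusions.

1. Better codes cannot close the interval between $\pi(n)$ and $\kappa(n)$. For $n=64$ it contains more than $8\times10^{15}$ values of $m$, all of which are covered by Theorem 1.
2. For $n\ge63$, the tropical RBM becomes full-dimensional at exactly $\lceil2^n/(n+1)\rceil-1$ hidden units, the number predicted by counting parameters.
3. The whole cube is a slicing, with $E(Q_n)=\mathsf{Aff}$. So for $n\ge63$, the ordinary shallow nets $\sum_{j=1}^m a_j\sigma(\mathbf w_j^T\mathbf x+c_j)$ on $Q_n$ form a set of dimension exactly $\min\{m(n+1),2^n\}$.

## 7. Conclusion

We have proved that the tropical RBM has the expected dimension for every number of hidden units when $n\ge63$. The proof partitions the cube among deep units and then removes their extra layer without loss of rank. The restriction on $n$ enters only through the room needed in (7) and (8). The construction does not reach the finitely many cases with $n\le62$ and $\pi(n)\le m<\kappa(n)$, although Lemmas 2–6 apply to them as well.

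## References

Alexander, J. and Hirschowitz, A. Polynomial interpolation in several variables. *J. Algebraic Geom.* 4, 1995.

An, S., Boussaid, F., Bennamoun, M. and Hu, J. From deep to shallow: Transformations of deep rectifier networks. arXiv preprint, 2017.

Carleo, G. and Troyer, M. Solving the quantum many-body problem with artificial neural networks. *Science* 355, 2017.

Catalisano, M. V., Geramita, A. V. and Gimigliano, A. Secant varieties of $\mathbb P^1\times\dots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$. *J. Algebraic Geom.* 20, 2011.

Cueto, M. A., Morton, J. and Sturmfels, B. Geometry of the restricted Boltzmann machine. *Contemp. Math.* 516, 2010.

Draisma, J. A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212, 2008.

Hinton, G. E. and Salakhutdinov, R. Reducing the dimensionality of data with neural networks. *Science* 313, 2006.

Johnson, S. M. A new upper bound for error-correcting codes. *IRE Trans. Inform. Theory* 8, 1962.

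Montúfar, G. Restricted Boltzmann machines: Introduction and review. arXiv:1806.07066, 2018.

Montúfar, G. and Morton, J. Dimension of marginals of Kronecker product models. *SIAM J. Appl. Algebra Geom.* 1, 2017.

Montúfar, G. and Rauh, J. Hierarchical models as marginals of hierarchical models. *Int. J. Approx. Reason.* 88, 2017.

van Wee, G. J. M. Improved sphere bounds on the covering radius of codes. *IEEE Trans. Inform. Theory* 34, 1988.
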